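\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{flushleft}
{\Large\bfseries Uniform Strong Convergence of Kernel-Type Estimators:
Counterexamples for $m$-LENQD Sequences and a Short Proof of a Corrected
Theorem}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent{\bfseries Abstract}

Ba, Feng, Shi and Lyu (2026) state uniform almost sure rates for kernel
distribution and density estimators based on $m$-linearly extended negative
quadrant dependent ($m$-LENQD) samples. We first show that these statements
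are false, so that no proof of them at full strength exists. For every
dominating constant $M>1$, a mixture of two independent normal sequences makes
both estimators inconsistent. A second example shows that both rates fail even
for $m=M=1$. We then correct the dependence assumption and prove the same
rates, with explicit constants, for the same kernels, bandwidths and densities.
The proof takes about a page and uses no closure lemma, no Bernstein inequality
and no discretization. The rates for the hazard rate and the mode follow as
applications.

\section{Introduction}

A basic question about a kernel estimator is how fast its largest error tends
to zero, and which kinds of dependence leave that speed unchanged. Let
$\{X_n,n\ge1\}$ be identically distributed, with distribution function $F$ and
density $f$, and put
\[
F_n(x)=\frac1n\sum_{i=1}^n I(X_i\le x).
\]
Given a distribution function $K$ with density $k=K'$ and bandwidths $h_n>0$,
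the kernel estimators of $F$ and $f$ are
\begin{equation}\label{est}
\widehat F_n(x)=\frac1n\sum_{i=1}^nK\Bigl(\frac{x-X_i}{h_n}\Bigr),\qquad
\hat f_n(x)=\frac1{nh_n}\sum_{i=1}^nk\Bigl(\frac{x-X_i}{h_n}\Bigr).
\end{equation}

For independent samples, Nadaraya (1965) and Schuster (1969) controlled the
uniform error of $\hat f_n$ by that of $F_n$. This reduction does not involve
the joint law of the sample, so the real task under dependence is to bound
$F_n-F$. Yang (2003) studied this problem for negatively associated (NA)
samples, and Cui et al.\ (2012) for linearly negative quadrant dependent (LNQD)
samples. Li et al.\ (2018) obtained rates for density and hazard rate estimators
under wide orthant dependence by means of a Bernstein inequality. Most recently,
Ba et al.\ (2026) treated $m$-LENQD samples. Their argument combines a
discretization lemma of Yang (2003) with two lemmas quoted from El Alem (2026):
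closure of the class under monotone maps, and a Bernstein inequality.

The class is defined as follows. The two notions are due to Li et al.\ (2023)
and El Alem (2026), and we use them in the form given by Ba et al.\ (2026).

\begin{definition}
The sequence $\{X_n,n\ge1\}$ is LENQD with dominating constant $M\ge1$ if
\begin{equation}\label{lenqd}
\begin{aligned}
P(S\le x,\,T\le y)&\le M\,P(S\le x)P(T\le y),\\
P(S>x,\,T>y)&\le M\,P(S>x)P(T>y)
\end{aligned}
\end{equation}
for all $x,y\in\R$, whenever $S=\sum_{i\in A}s_iX_i$ and
$T=\sum_{i\in B}s_iX_i$, the sets $A$ and $B$ are disjoint, and the $s_i$ are
all positive or all negative. The case $M=1$ is LNQD.
\end{definition}

It suffices to check finite $A$ and $B$, since \eqref{lenqd} passes to
convergent series. Call a set of indices \emph{$m$-separated} if any two of its
elements differ by at least $m$.

\begin{definition}
The sequence is $m$-LENQD if $\{X_i,i\in A\}$ is LENQD for every finite
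$m$-separated set $A$.
\end{definition}

In particular, an LENQD sequence is $m$-LENQD for every $m$. In this paper we
show that the two main theorems of Ba et al.\ (2026) fail for every choice of
$m\ge1$ and $M\ge1$. What we prove is therefore a corrected theorem, not the
stated one. Only the dependence assumption is changed, and the new assumption
still covers the models in their simulation and data analysis. The short proof
is in Appendix A, and the counterexamples are verified in Appendix B.

\section{Assumptions and main results}

Write $\|g\|=\sup_{x\in\R}|g(x)|$. Let $\theta$ be a point at which $f$ is
largest, and let $\Phi$ and $\varphi$ be the standard normal distribution
function and density. We use the following assumptions.

\begin{enumerate}[label=(H\arabic*)]
\item $\int uk(u)\,du=0$, $\mu_2:=\int u^2k(u)\,du<\infty$, and $k$ is
differentiable with $\kappa:=\int|k'(u)|\,du<\infty$.
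\item $h_n\to0$ and $\log n/(nh_n^2)\to0$.
\item $f$ is twice differentiable, $\|f'\|$ and $\|f''\|$ are finite, and
$f''(\theta)\ne0$.
\item $\sup_{|x-\theta|\ge\varepsilon}f(x)<f(\theta)$ for every $\varepsilon>0$.
\item There are an integer $m\ge1$ and a constant $M\ge1$ such that, for every
$x\in\R$ and every finite $m$-separated set $A$,
\begin{align*}
P(X_i\le x\text{ for all }i\in A)&\le M\,F(x)^{|A|},\\
P(X_i>x\text{ for all }i\in A)&\le M\,(1-F(x))^{|A|}.
\end{align*}
\end{enumerate}

\begin{remark}
Assumptions (H1)--(H4) are those of Ba et al.\ (2026), and (H5) is the
correction. It asks for the defining inequalities of $m$-extended negative
dependence ($m$-END; see Liu (2009) for $m=1$) only when all thresholds are
equal. Hence it holds for independent, $m$-dependent, NA, $m$-NA, END and
$m$-END sequences. Ba et al.\ simulate moving sums of $m$ consecutive terms of
an NA sequence, which are $m$-NA, and they fit an NA Gaussian model to their
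data. Both models satisfy (H5) with $M=1$.
\end{remark}

Theorems 1 and 2 of Ba et al.\ (2026) assert that, under (H1)--(H3), every
$m$-LENQD sequence satisfies
\begin{align}
\|\widehat F_n-F\|&=O\Bigl(\sqrt{\frac{\log n}{n}}\Bigr)+O(h_n^2)
\quad\text{a.s.},\label{rateF}\\
\|\hat f_n-f\|&=O\Bigl(\sqrt{\frac{\log n}{nh_n^2}}\Bigr)+O(h_n^2)
\quad\text{a.s.}\label{ratef}
\end{align}
Our first two results disprove this.

\begin{theorem}\label{th:mix}
Fix $M>1$. Let $X_i=\sigma Z_i$, where the $Z_i$ are independent standard normal
variables and $\sigma$, independent of them, equals $1$ with probability $1/M$
and $1/2$ otherwise. This stationary sequence is LENQD with dominating constant
$M$, and its density satisfies (H3) and (H4). For every kernel and bandwidth
satisfying (H1) and (H2), both $\|\widehat F_n-F\|$ and $\|\hat f_n-f\|$
converge almost surely to strictly positive limits.
\end{theorem}

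\begin{theorem}\label{th:lnqd}
Let $h_n=(\log n/n)^{1/2}(\log\log n)^{1/4}$ for $n\ge3$, so that (H2) holds.
There is an identically distributed LNQD sequence, with a density satisfying
(H3) and (H4), such that for every kernel satisfying (H1),
\[
\limsup_{n\to\infty}\frac{\|\widehat F_n-F\|}{\sqrt{\log n/n}+h_n^2}=\infty
\quad\text{and}\quad
\limsup_{n\to\infty}\|\hat f_n-f\|=\infty\quad\text{a.s.}
\]
\end{theorem}

Thus no restriction on $m$ and $M$ saves the original statements. Under (H5),
on the other hand, both conclusions hold, whether or not the sequence is
$m$-LENQD.

\begin{theorem}\label{th:main}
Assume (H1)--(H3) and (H5). Almost surely, for all sufficiently large $n$,
\begin{align*}
\|\widehat F_n-F\|&\le\sqrt{\frac{m\log n}{n}}+\frac{\mu_2\|f'\|}{2}\,h_n^2,\\
\|\hat f_n-f\|&\le\kappa\sqrt{\frac{m\log n}{nh_n^2}}
+\frac{\mu_2\|f''\|}{2}\,h_n^2 .
\end{align*}
In particular, \eqref{rateF} and \eqref{ratef} hold.
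\end{theorem}

\begin{remark}
The proof of Theorem \ref{th:main} compares with the argument of Ba et al.\
(2026) as follows.
\begin{enumerate}[label=(\roman*)]
\item One expansion of a product of indicators replaces both the closure lemma
and the Bernstein inequality. That bounds like (H5) control exponential moments
is an idea of Panconesi and Srinivasan (1997). The splitting into residue
classes goes back to Hoeffding (1963).
\item One integral, \eqref{sup} below, replaces the quantile grid, the
discretization lemma and the union bound. It is an exponential version of the
familiar comparison between the Kolmogorov and Cram\'er--von Mises distances.
\item The smoothing step is the classical reduction of Nadaraya (1965) and
Schuster (1969), which Ba et al.\ also use. We carry it out once for both
estimators.
\end{enumerate}
\end{remark}

\begin{remark}\label{rem:lemmas}
Both lemmas that Ba et al.\ quote are false in the quoted form.
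\begin{enumerate}[label=(\roman*)]
\item Any equal mixture of two i.i.d.\ sequences is LENQD with $M=2$, because
\[
\frac{a_1b_1+a_2b_2}{2}\le2\cdot\frac{a_1+a_2}{2}\cdot\frac{b_1+b_2}{2}
\qquad(a_1,a_2,b_1,b_2\ge0).
\]
Take $X_i=Z_i+\xi$, where $\xi=\pm1/2$ with equal probabilities, independently
of the $Z_i$. The bounded centered variables $I(X_i\le0)-1/2$ form such a
mixture, yet their averages tend to $\Phi(-\xi)-1/2\ne0$. So their Bernstein
inequality cannot hold with a constant independent of $n$.
\item If their closure lemma held, the indicators $I(X_i\le x)$ of an LNQD
sequence would be LNQD, and so would the indicators $I(X_i>x)$. Now $l$
indicators all equal $1$ exactly when their sum exceeds $l-1$. Induction on
$|A|$ would then give (H5) with $m=M=1$, contrary to Theorems \ref{th:lnqd} and
\ref{th:main}.
\end{enumerate}
\end{remark}

\section{Kernel-type estimators for the hazard rate and mode}

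\subsection{Kernel estimator for the hazard rate}

The hazard rate $r=f/(1-F)$ is estimated by
$\hat r_n=\hat f_n/(1-\widehat F_n)$. For the sequence of Theorem \ref{th:mix},
$\hat r_n(0)$ tends to the nonconstant random variable $2\varphi(0)/\sigma$.
Hence Theorem 3 of Ba et al.\ (2026) also fails. Its corrected form is the
following.

\begin{theorem}\label{th:haz}
Assume (H1)--(H3) and (H5), and let $c<d$ with $F(d)<1$. Then
\[
\sup_{x\in[c,d]}|\hat r_n(x)-r(x)|
=O\Bigl(\sqrt{\frac{\log n}{nh_n^2}}\Bigr)+O(h_n^2)\quad\text{a.s.}
\]
\end{theorem}

\subsection{Kernel estimator for the mode}

Following Parzen (1962), let $\theta_n$ be a point at which $\hat f_n$ is
largest.

\begin{theorem}\label{th:mode}
Assume (H1)--(H5). Then
\[
|\theta_n-\theta|=O\Bigl(\Bigl(\frac{\log n}{nh_n^2}\Bigr)^{1/4}\Bigr)+O(h_n)
\quad\text{a.s.}
\]
\end{theorem}

\begin{remark}
Theorem 4 of Ba et al.\ (2026) claims this rate for all $m$-LENQD sequences. The
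sequence $X_i=Z_i+\xi$ of Remark \ref{rem:lemmas} has the even density
$f(x)=e^{-1/8}\varphi(x)\cosh(x/2)$. Since $(\log f)''\le-3/4$, (H3) and (H4)
hold with $\theta=0$. But Theorem \ref{th:mode}, applied conditionally on $\xi$,
gives $\theta_n\to\xi\ne0$ almost surely.
\end{remark}

\section{Conclusion}

The $m$-LENQD property constrains linear combinations of the observations,
whereas the rates \eqref{rateF} and \eqref{ratef} require control of how many
observations fall below a level. The first kind of control does not give the
second, even when $m=M=1$. Assumption (H5) supplies what is missing, and under
it all four rates stated by Ba et al.\ (2026) have short elementary proofs. The
sequence in Theorem \ref{th:lnqd} is not stationary, and we do not decide
whether the rates hold for strictly stationary sequences with $M=1$.

\section*{References}
\begin{description}\itemsep=0pt
\item[]Ba, P., Z. Feng, J. Shi, and Y. Lyu. 2026. Uniform strong convergence of
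kernel-type estimators for $m$-LENQD sequences with applications.
arXiv:2610.36496.

\item[]Cui, Y. J., S. C. Yang, and D. Liang. 2012. Consistency of nearest
neighbor estimation of density function for linearly negative quadrant dependent
samples. \textit{Journal of Guangxi Normal University (Natural Science Edition)}
30 (2):59--65.

\item[]Eaton, M. L. 1974. A probability inequality for linear combinations of
bounded random variables. \textit{The Annals of Statistics} 2 (3):609--14.

\item[]El Alem, M. K. 2026. Some results on $m$-linearly extended negative
quadrant dependent random variables. \textit{Communications in
Statistics--Theory and Methods} 55 (2):434--46.

\item[]Gray, R. M., and T. G. Stockham. 1993. Dithered quantizers. \textit{IEEE
Transactions on Information Theory} 39 (3):805--12.

\item[]Hoeffding, W. 1963. Probability inequalities for sums of bounded random
variables. \textit{Journal of the American Statistical Association} 58
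(301):13--30.

\item[]Joag-Dev, K., and F. Proschan. 1983. Negative association of random
variables with applications. \textit{The Annals of Statistics} 11 (1):286--95.

\item[]Lehmann, E. L. 1966. Some concepts of dependence. \textit{The Annals of
Mathematical Statistics} 37 (5):1137--53.

\item[]Li, Y. M., Y. Zhou, and C. Liu. 2018. On the convergence rates of kernel
estimator and hazard estimator for widely dependent samples. \textit{Journal of
Inequalities and Applications} 2018:71.

\item[]Li, Y. M., W. C. Pang, Z. Q. Feng, and N. Li. 2023. On the linearly
extended negative quadrant dependent random variables and its inequalities.
\textit{Communications in Statistics--Theory and Methods} 52 (24):8696--711.

\item[]Liu, L. 2009. Precise large deviations for dependent random variables
with heavy tails. \textit{Statistics \& Probability Letters} 79 (9):1290--98.

\item[]Nadaraya, E. A. 1965. On non-parametric estimates of density functions
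and regression curves. \textit{Theory of Probability and Its Applications} 10
(1):186--90.

\item[]Panconesi, A., and A. Srinivasan. 1997. Randomized distributed edge
coloring via an extension of the Chernoff--Hoeffding bounds. \textit{SIAM
Journal on Computing} 26 (2):350--68.

\item[]Parzen, E. 1962. On estimation of a probability density function and
mode. \textit{The Annals of Mathematical Statistics} 33 (3):1065--76.

\item[]Plackett, R. L. 1954. A reduction formula for normal multivariate
integrals. \textit{Biometrika} 41 (3--4):351--60.

\item[]Schuster, E. F. 1969. Estimation of a probability density function and
its derivatives. \textit{The Annals of Mathematical Statistics} 40
(4):1187--95.

\item[]Yang, S. C. 2003. Consistency of nearest neighbor estimator of density
function for negative associated samples. \textit{Acta Mathematicae Applicatae
Sinica} 26 (3):385--94.
\end{description}

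\appendix
\section*{Appendix A. Proofs of the corrected theorems}
\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\theequation}{A.\arabic{equation}}

Put $\Delta_n=F_n-F$. Only one lemma is needed.

\begin{lemma}\label{lem:edf}
Under (H5), almost surely $\|\Delta_n\|\le\sqrt{m\log n/n}$ for all large $n$.
\end{lemma}

\begin{proof}
Fix $x$, and write $p=F(x)$ and $I_i=I(X_i\le x)$. Let $A$ be finite and
$m$-separated, and let $t\ge0$. Expanding the product and applying (H5) to each
term gives
\[
Ee^{t\sum_{i\in A}I_i}=E\prod_{i\in A}\bigl(1+(e^t-1)I_i\bigr)
\le M\bigl(1+(e^t-1)p\bigr)^{|A|}\le Me^{|A|(tp+t^2/8)}.
\]
The last step holds because $\log(1-p+pe^t)$ has value $0$ and slope $p$ at
$t=0$, and second derivative at most $1/4$. The same argument applies to
$1-I_i$. Hence $Ee^{t\sum_{i\in A}(I_i-p)}\le Me^{|A|t^2/8}$ for all real $t$.
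Split $\{1,\dots,n\}$ into its $m$ residue classes modulo $m$. H\"older's
inequality, with $t=\pm m\lambda/n$, yields
\begin{equation}\label{mgf}
Ee^{\pm\lambda\Delta_n(x)}\le Me^{m\lambda^2/(8n)},\qquad\lambda>0.
\end{equation}

Next we claim that
\begin{equation}\label{sup}
e^{\lambda\|\Delta_n\|}\le1+\lambda\int_\R e^{\lambda|\Delta_n(y)|}\,dF(y).
\end{equation}
Suppose that $\Delta_n(x)\ge0$. For $y\ge x$ we have
$\Delta_n(y)\ge F_n(x)-F(y)$. As $F$ is continuous, the substitution $u=F(y)$
shows that the right side of \eqref{sup} is at least
\[
1+\lambda\int_{F(x)}^{F_n(x)}e^{\lambda(F_n(x)-u)}\,du=e^{\lambda\Delta_n(x)}.
\]
If $\Delta_n(x)<0$, use $-\Delta_n(y)\ge F(y)-F_n(x)$ for $y\le x$ in the same
way. This proves \eqref{sup}.

Take $\varepsilon=\sqrt{m\log n/n}$ and $\lambda=4n\varepsilon/m$, with $n\ge2$.
By Markov's inequality, \eqref{sup} and \eqref{mgf},
\[
P(\|\Delta_n\|>\varepsilon)
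\le(1+2M\lambda)\,e^{m\lambda^2/(8n)-\lambda\varepsilon}
=\bigl(1+8M\sqrt{n\log n/m}\,\bigr)\,n^{-2}.
\]
This is summable, and the Borel--Cantelli lemma applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $j\in\{0,1\}$, so that $\widehat F_n^{(j)}$ is $\widehat F_n$ or $\hat f_n$.
Since $k$ and $k'$ are integrable, $K^{(j)}(z)=\int_{-\infty}^zk^{(j)}(u)\,du$.
Substituting this in \eqref{est} gives
\[
\widehat F_n^{(j)}(x)=h_n^{-j}\int F_n(x-h_nu)\,k^{(j)}(u)\,du .
\]
As $EF_n=F$, it follows that
\[
\|\widehat F_n^{(j)}-E\widehat F_n^{(j)}\|
\le h_n^{-j}\|\Delta_n\|\int|k^{(j)}(u)|\,du .
\]
Also $E\widehat F_n^{(j)}(x)=\int F^{(j)}(x-h_nu)k(u)\,du$. Taylor's formula and
$\int uk(u)\,du=0$ therefore give
\[
\|E\widehat F_n^{(j)}-F^{(j)}\|\le\tfrac12\mu_2\|f^{(j+1)}\|\,h_n^2 .
\]
Add the two bounds and apply Lemma \ref{lem:edf}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:haz}]
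We have
\[
\hat r_n-r=\frac{(\hat f_n-f)+r\,(\widehat F_n-F)}{1-\widehat F_n}.
\]
On $[c,d]$ the function $r$ is bounded. By Theorem \ref{th:main}, almost surely
the denominator is eventually at least $(1-F(d))/2$ there, and the numerator has
the stated order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mode}]
Since $\hat f_n(\theta_n)\ge\hat f_n(\theta)$, we have
$f(\theta)-f(\theta_n)\le2\|\hat f_n-f\|$. By Theorem \ref{th:main} and (H4),
$\theta_n\to\theta$ almost surely. As $f'(\theta)=0$ and $f''(\theta)<0$,
eventually
$f(\theta)-f(\theta_n)\ge\frac14|f''(\theta)|(\theta_n-\theta)^2$. Hence
$|\theta_n-\theta|=O(\|\hat f_n-f\|^{1/2})$, and Theorem \ref{th:main} gives the
rate.
\end{proof}

\section*{Appendix B. Proofs for the counterexamples}
\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\thelemma}{B.\arabic{lemma}}
\renewcommand{\theequation}{B.\arabic{equation}}

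\begin{proof}[Proof of Theorem \ref{th:mix}]
Put $p=1/M$ and $q=1-p$. Let $H$ and $H'$ be the two events in either line of
\eqref{lenqd}, with $A$ and $B$ nonempty. Given $\sigma$, they are independent.
The probabilities of $H$ given $\sigma=1$ and given $\sigma=1/2$ are
$a_1=\Phi(z)$ and $a_2=\Phi(2z)$ for some $z\in\R$. Considering $z\le0$ and
$z>0$ separately, we see that $0\le a_2\le2a_1$. Thus
$|a_1-a_2|\le a_1\le P(H)/p$. The same holds for the corresponding probabilities
$b_1,b_2$ of $H'$. Therefore
\[
P(H\cap H')-P(H)P(H')=pq(a_1-a_2)(b_1-b_2)\le\frac qp\,P(H)P(H'),
\]
which is \eqref{lenqd}, because $1+q/p=M$.

The marginal density $f(x)=p\varphi(x)+2q\varphi(2x)$ satisfies (H3) and (H4)
with $\theta=0$. Given $\sigma$, the sample is i.i.d.\ $N(0,\sigma^2)$. By
Theorem \ref{th:main}, almost surely $\widehat F_n(x)\to\Phi(x/\sigma)$ and
$\hat f_n(x)\to\sigma^{-1}\varphi(x/\sigma)$ uniformly in $x$. For both values
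of $\sigma$, these limits differ from $F$ and $f$.
\end{proof}

For Theorem \ref{th:lnqd} we take long blocks of weakly negatively correlated
normal variables and, with small probability, round a whole block to a common
lattice. Rounding creates many ties but hardly changes the law of any linear
combination. The rounding is the dithered quantization of signal processing
(see Gray and Stockham 1993), and the passage from convex comparisons to tail
bounds is in the spirit of Eaton (1974). We use two classical facts.

\begin{enumerate}[label=(\alph*)]
\item (Joag-Dev and Proschan 1983.) A normal vector with nonpositive
correlations is NA. In particular, two events that are decreasing in disjoint
sets of its coordinates have nonpositive covariance.
\item (Plackett 1954.) If $(S,T)$ is standard bivariate normal with correlation
$-\rho\in(-1,0]$, then
\begin{multline*}
\Phi(x)\Phi(y)-P(S\le x,T\le y)\\
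=\varphi(x)\varphi(y)\int_0^\rho
\exp\Bigl\{-\frac{v^2(x^2+y^2)+2vxy}{2(1-v^2)}\Bigr\}\frac{dv}{\sqrt{1-v^2}}.
\end{multline*}
\end{enumerate}

When $M=1$, the two lines of \eqref{lenqd} are equivalent, and the condition is
unchanged when $(S,T)$ is replaced by $(-S,-T)$. So only the first line, with
positive weights, has to be checked.

\begin{lemma}\label{lem:block}
Let $N^{-1/2}\le\delta\le1/2$ and $p=1/(4000N\delta^2)$. Let
$G=(G_1,\dots,G_N)$ be normal with arbitrary means, unit variances and
covariances $-1/(2N)$. Let $Z_1,\dots,Z_N$ be standard normal,
$U,V_1,\dots,V_N$ uniform on $(0,1)$, and $\eta$ Bernoulli with mean $p$, all
independent of each other and of $G$. Put
\[
R_i=\delta\bigl(U+\lfloor G_i/\delta-U+V_i\rfloor\bigr),\qquad
Y_i=(1-\eta)(G_i+2\delta Z_i)+\eta R_i .
\]
Then $(Y_1,\dots,Y_N)$ is LNQD. Moreover, $Y_i-G_i$ is independent of $G$, and
its law is
\begin{equation}\label{noise}
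(1-p)\,N(0,4\delta^2)+p\,\mathrm{Law}\bigl(\delta(V_1-U)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We have $R_i-G_i=\delta(V_i-U_i')$, where $U_i'$ is the fractional part of
$G_i/\delta-U+V_i$. Given $(G,V_i)$, the variable $U_i'$ is uniform on $(0,1)$.
This proves the last assertion.

Fix disjoint nonempty sets $A,B$ and positive weights $s_i$. Put
\[
S=\sum_{i\in A}s_i(G_i-EG_i),\quad
S_0=S+2\delta\sum_{i\in A}s_iZ_i,\quad
S_1=S+\sum_{i\in A}s_i(R_i-G_i),
\]
and define $T_0,T_1$ in the same way from $B$. Rescale the weights on $A$ and on
$B$ so that $S_0$ and $T_0$ are standard normal. We must show that
$H=\{S_\eta\le x\}$ and $H'=\{T_\eta\le y\}$ have nonpositive covariance.

Let $\tau^2=\Var S$ and $Q=\sum_{i\in A}s_i^2$. Then $Q/2\le\tau^2\le Q$ and
$\tau^2+4\delta^2Q=1$. Hence $1/2\le Q\le2$ and $0\le1-\tau\le8\delta^2$. In
particular $\sum_{i\in A}s_i\ge2^{-1/2}$, and likewise for $B$. The correlation
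$-\rho$ of $S_0$ and $T_0$ therefore satisfies
\[
\rho=\frac1{2N}\sum_{i\in A}s_i\sum_{i\in B}s_i\ge\frac1{4N}.
\]
Write $w_x=\min(\delta,1/|x|)$, with $w_0=\delta$, and
$\Gamma=w_xw_y\varphi(x)\varphi(y)$.

\smallskip
\emph{Step 1: rounding changes each probability only slightly.} We show that
\begin{equation}\label{close}
|P(S_1\le x\mid U)-\Phi(x)|\le11\,w_x\varphi(x).
\end{equation}
Given $(G,U)$, the errors $R_i-G_i$ are independent, centered and bounded by
$\delta$ in absolute value. For such an error $\zeta$ and a convex function
$\psi$,
\[
\psi(0)\le E\psi(\zeta)\le\tfrac12\{\psi(-\delta)+\psi(\delta)\}
\le E\psi(2\delta Z_1).
\]
The last inequality follows from Jensen's inequality given the sign of $Z_1$,
since $2E|Z_1|>1$. Put $L_0(t)=E(S_0-t)_+$ and $L_1(t)=E[(S_1-t)_+\mid U]$.
Replacing one error at a time gives
\[
E(S-t)_+\le L_1(t)\le L_0(t),\qquad t\in\R.
\]
For $0<v\le1$ we have
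$\frac{d}{dv}E(vZ_1-x)_+=\varphi(x/v)\le\varphi(x)e^{-x^2(1-v)}$, because
$v^{-2}-1\ge2(1-v)$. Integrating over $[\tau,1]$ and writing $w=w_x$, we obtain
\[
L_0(x)-L_1(x)\le\varphi(x)\min(8\delta^2,x^{-2})\le8w^2\varphi(x).
\]
Since $L_0$ and $L_1$ are integrals of nonincreasing tail probabilities, it
follows that
\begin{align*}
P(S_1>x\mid U)&\le\frac{L_1(x-w)-L_1(x)}{w}\le P(S_0>x-w)+8w\varphi(x),\\
P(S_1>x\mid U)&\ge\frac{L_1(x)-L_1(x+w)}{w}\ge P(S_0>x+w)-8w\varphi(x).
\end{align*}
On $[x-w,x+w]$ the density $\varphi$ is at most $e\varphi(x)$, as $w|x|\le1$.
This proves \eqref{close}, and the same bound holds for $T_1$ and $y$.

On $\{\eta=0\}$ we have $P(H\mid\eta,U)=\Phi(x)$ and $P(H'\mid\eta,U)=\Phi(y)$.
So \eqref{close} and the Cauchy--Schwarz inequality give
\begin{equation}\label{pos}
\Cov\bigl(P(H\mid\eta,U),\,P(H'\mid\eta,U)\bigr)\le121\,p\,\Gamma .
\end{equation}

\emph{Step 2: the conditional covariance outweighs \eqref{pos}.} Given $\eta=1$,
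$U$ and all the $V_i$, the events $H$ and $H'$ are decreasing in disjoint sets
of coordinates of $G$, so (a) applies. For fixed $U$, their conditional
probabilities depend on disjoint sets of the independent $V_i$. Integrating out
the $V_i$ shows that $\Cov(I_H,I_{H'}\mid\eta,U)\le0$ on $\{\eta=1\}$.

On $\{\eta=0\}$ we use (b). If $0\le v\le w_xw_y$, then $v\le1/4$,
$v^2(x^2+y^2)\le1/2$ and $v|xy|\le1$. The integrand in (b) is then at least
$e^{-4/3}>1/4$. Moreover, $\min(\rho,w_xw_y)\ge w_xw_y/(4N\delta^2)$. Thus
\[
\Cov(I_H,I_{H'}\mid\eta,U)\le-\frac{\Gamma}{16N\delta^2}
\quad\text{on }\{\eta=0\}.
\]
By \eqref{pos}, the law of total covariance and $p\le1/2$,
\[
\Cov(I_H,I_{H'})\le\frac{\Gamma}{N\delta^2}
\Bigl(\frac{121}{4000}-\frac1{32}\Bigr)<0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lnqd}]
\emph{Construction.} For $j\ge6$ let
\[
N_j=2^j,\qquad\delta_j^2=\frac{j\log j}{2^j},\qquad p_j=\frac1{4000\,j\log j},
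\]
and let $\nu_j$ be the corresponding law \eqref{noise}. These laws are centered
and have summable variances, so their infinite convolutions exist.

Define the block $\{X_i:2^j\le i<2^{j+1}\}$ by the formula for $Y_i$ in Lemma
\ref{lem:block}, with these parameters and with $G_i=G_i^0+W_i$. Here $G^0$ is
the centered normal vector of the lemma, and the $W_i$ are i.i.d., independent
of everything else, with law the convolution of all $\nu_l$, $l\ne j$. Write
$\eta_j$ for the Bernoulli variable of block $j$. By the lemma, applied given
$W$, each $X_i$ has the law $N(0,1)*\nu_6*\nu_7*\cdots$. Take the blocks
independent, and let $X_1,\dots,X_{63}$ be further independent variables with
this law.

Each $\nu_l$ has a nonnegative characteristic function. So the characteristic
function $\chi$ of $X_i$ satisfies $0\le\chi(t)\le e^{-t^2/2}$, and it is
positive near $0$. The formula $f(x)=(2\pi)^{-1}\int\cos(tx)\chi(t)\,dt$ shows
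that $f$ has bounded derivatives of every order, tends to $0$ at infinity, and
has its only maximum at $0$, with $f''(0)<0$. Hence (H3) and (H4) hold.

\smallskip
\emph{The sequence is LNQD.} Given $W$, a block is LNQD by Lemma
\ref{lem:block}. The two conditional probabilities on the right of
\eqref{lenqd} depend on disjoint sets of the independent $W_i$. Integrating
shows that the block is LNQD unconditionally.

Furthermore, \eqref{lenqd} with $M=1$ is preserved when independent pairs
$(S,T)$ and $(S',T')$ are added (Lehmann 1966). Indeed, conditioning on
$(S',T')$ shows that $P(S+S'\le x,\,T+T'\le y)$ does not decrease when $S$ and
$T$ are made independent, and we may then do the same with $S'$ and $T'$. So the
whole sequence is LNQD.

\smallskip
\emph{The rates fail.} Choose $L\ge1$ with $F(-L)\le1/8$ and $1-F(L)\le1/8$. In
block $j$, count the observations that are at most $-L$, and those that exceed
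$L$. Each count has mean at most $N_j/8$. Each has variance at most $N_j$, since
its indicators have nonpositive covariances. By Chebyshev's inequality and the
Borel--Cantelli lemma, almost surely at least half of block $j$ lies in $(-L,L]$
for all large $j$.

Since $\sum_jp_j=\infty$, almost surely $\eta_j=1$ for infinitely many $j$. Take
such a $j$, large, and put $n=2^{j+1}-1$. Block $j$ lies on a lattice of mesh
$\delta_j$, which has at most $3L/\delta_j$ points in $(-L,L]$. Hence some value
$z$ occurs at least $c_0\delta_jn$ times among $X_1,\dots,X_n$, where
$c_0=1/(12L)$. Fix $u$ with $k(u)>0$, and $b>0$ with $K(b)-K(-b)\ge1/2$. Then
\[
\hat f_n(z+uh_n)\ge\frac{c_0k(u)\delta_j}{h_n},\qquad
\widehat F_n(z+bh_n)-\widehat F_n(z-bh_n)\ge\frac{c_0\delta_j}{2}.
\]
Consequently
\[
\|\hat f_n-f\|\ge\frac{c_0k(u)\delta_j}{h_n}-\|f\|,\qquad
\|\widehat F_n-F\|\ge\frac{c_0\delta_j}{4}-b\|f\|h_n .
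\]
Finally, $\delta_j$ has exact order $(\log n\,\log\log n/n)^{1/2}$. Thus
$\delta_j/h_n\to\infty$ and $\delta_j/(\sqrt{\log n/n}+h_n^2)\to\infty$, which
proves both assertions.
\end{proof}

\end{document}
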